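\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{{\mathbb F}}\newcommand{\R}{{\mathbb R}}\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}\newcommand{\cE}{{\mathcal E}}\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}\newcommand{\cP}{{\mathcal P}}\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cV}{{\mathcal V}}\newcommand{\cW}{{\mathcal W}}
\newcommand{\cN}{{\mathcal N}}\newcommand{\CN}{{\mathcal{CN}}}
\newcommand{\bA}{{\mathbf A}}\newcommand{\bB}{{\mathbf B}}\newcommand{\bC}{{\mathbf C}}
\newcommand{\bE}{{\mathbf E}}\newcommand{\bF}{{\mathbf F}}\newcommand{\bG}{{\mathbf G}}
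\newcommand{\bI}{{\mathbf I}}\newcommand{\bJ}{{\mathbf J}}\newcommand{\bK}{{\mathbf K}}
\newcommand{\bM}{{\mathbf M}}\newcommand{\bP}{{\mathbf P}}\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}\newcommand{\bT}{{\mathbf T}}\newcommand{\bV}{{\mathbf V}}
\newcommand{\bX}{{\mathbf X}}\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bLa}{{\bm\Lambda}}\newcommand{\bPi}{{\bm\Pi}}\newcommand{\bDe}{{\bm\Delta}}
\newcommand{\ba}{{\mathbf a}}\newcommand{\bb}{{\mathbf b}}\newcommand{\be}{{\mathbf e}}
\newcommand{\bff}{{\mathbf f}}\newcommand{\bg}{{\mathbf g}}\newcommand{\bh}{{\mathbf h}}
\newcommand{\bn}{{\mathbf n}}\newcommand{\br}{{\mathbf r}}\newcommand{\bs}{{\mathbf s}}
\newcommand{\bu}{{\mathbf u}}\newcommand{\bv}{{\mathbf v}}\newcommand{\bw}{{\mathbf w}}
\newcommand{\bx}{{\mathbf x}}\newcommand{\by}{{\mathbf y}}\newcommand{\bz}{{\mathbf z}}
\newcommand{\T}{^{\mathsf T}}\newcommand{\mT}{^{-\mathsf T}}
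\newcommand{\Sym}{\mathrm{Sym}}\newcommand{\GL}{\mathrm{GL}}\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Res}{\mathrm{Res}}
\DeclareMathOperator{\rk}{rank}\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\spann}{span}\DeclareMathOperator{\tr}{tr}
\newcommand{\bssc}{\cV_{\mathrm{BSSC}}}\newcommand{\real}{\cV_{\R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\nc}{\overline{\nabla}}

\title{\textbf{A Square-Root Barrier for Sum-of-Squares Decoding\\ of Binary Subspace Chirps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary Subspace Chirps (BSSCs) form a codebook of $N^{\Theta(\log N)}$ lines in $N=2^m$ dimensions that contains the second order Reed-Muller code. In unit variance Gaussian noise, exhaustive search decodes a BSSC of energy $O(\log^2N)$, while the known guarantees for fast decoders require energy about $\sqrt N$. We prove that the sum-of-squares hierarchy of semidefinite programs has the same barrier. Its fourth level is tight for single-user decoding at energy $O(\sqrt{N\log N})$. For every fixed $\eta>0$, it is not tight at energy $N^{1/2-\eta}$ even at level $\Omega(\eta^2\log N)$. This level is optimal up to a factor depending on $\eta$. With Rayleigh fading and a fixed total signal-to-noise ratio, the value of the relaxed joint decoder has a transition at $N^{1/2\pm o(1)}$ users. We also obtain lower bounds for sum-of-squares decoding of Reed-Muller codes on the binary symmetric channel, for certifying the stabilizer fidelity of a random state, and for symmetric semidefinite relaxations of the Reed-Muller code. All results are asymptotic and hold with high probability. The proof replaces the usual graph matrix analysis of pseudo-calibration with a Cholesky factorization.
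\end{abstract}

\section{Introduction}

In unsourced random access~\cite{Pol17} all users share one codebook, and the receiver has to find the few codewords that were sent. The codebook is far too large to search. Binary Chirps (BCs)~\cite{HCS08} and their extension, the Binary Subspace Chirps (BSSCs)~\cite{TC19,PTC21}, address this with algebraic structure. Both carry about $m^2/2$ bits in $N=2^m$ dimensions, and both contain the second order Reed-Muller code $\RM(2,m)$. Pllaha, Tirkkonen and Calderbank~\cite{PTC21} identified the BSSCs with the stabilizer states, and decoded a received vector $\bs$ from its Pauli coefficients $\bs^\dagger\bE\bs$. This is the \emph{shift and multiply} technique of~\cite{HCS08}.

The technique is fast, but it squares the noise. A codeword of energy $\cE$ contributes $\pm\cE$ to certain Pauli coefficients, and noise of unit variance contributes about $\sqrt N$. So one needs $\cE\gtrsim\sqrt N$, although $\cE=O(m^2)$ is enough for exhaustive search. For the same reason the multi-user algorithm is limited to about $\sqrt N$ users~\cite{CHJ10}. This poor scaling is pointed out in~\cite{PTC21}, and it motivates the slotting in~\cite{CT18}. The classical decoders of $\RM(2,m)$~\cite{SP92,Dum04} stop at the corresponding bias $N^{-1/4}$, up to logarithms. More recent decoders~\cite{YA20,GC26} start from the same derivatives and combine them more carefully. It is thus natural to ask whether a much stronger decoder could remove the square root.

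We answer this for the \emph{sum-of-squares} (SoS) hierarchy~\cite{Las01,Par00,GPT10}. Its level $D$ is a semidefinite relaxation of maximum likelihood (ML) decoding of size $N^{O(D)}$. We let it use every polynomial identity that holds on the codebook. Level $4$ captures shift and multiply, and level $2m+2$ is exhaustive search.

The main result is Theorem~\ref{T-main}. Fix a small $\eta>0$ and let $\by\in\R^N$ be Gaussian noise. Then, with high probability, level $\eta^2m/64$ admits a fake distribution on $\RM(2,m)$ whose mean has correlation about $N^{1/4-\eta}$ with $\by$. No actual unit norm codeword has correlation above $m$. Two thresholds follow, valid at all levels between $4$ and $\eta^2m/1024$. First, the relaxation for a single BSSC returns the transmitted codeword if $\cE\ge7\sqrt{Nm}$, and is not tight if $\cE\le N^{1/2-\eta}$ (Theorem~\ref{T-single}). Second, consider $L\to\infty$ Rayleigh fading users at a fixed total signal-to-noise ratio (SNR), and a joint decoder with a power constraint on the gains. Its relaxation has the correct residual if $L=o(\sqrt{N/m})$, but it explains essentially all of the noise by fake users if $L\ge N^{1/2+\eta}$ (Theorem~\ref{T-multi}). Corollaries~\ref{C-fid}--\ref{C-sym} treat stabilizer fidelity, the binary symmetric channel, and symmetric semidefinite programs. These bounds are unconditional. They concern relaxations, and they do not exclude efficient algorithms of other kinds.

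To our knowledge, no SoS lower bound was known for decoding these codes. The closest result is due to Ghazi and Lee~\cite{GL18}, who showed that hierarchies do not substantially improve the linear programming decoder of~\cite{FWK05} for certain random LDPC codes. Their proof relies on expansion of the parity checks. This is not available for $\RM(2,m)$, which has $\Theta(N^4)$ checks of weight $8$. Leone, Eisert and Oliviero~\cite{LEO26} showed that optimizing a Hermitian form over stabilizer states is hard under a version of the exponential time hypothesis. That result is for worst-case forms, not for channel noise.

Our candidate solution comes from the \emph{pseudo-calibration} method of Barak et al.~\cite{BHK19}, introduced for the planted clique problem. The plan of factoring the moment matrix into left, middle and right parts is also theirs; see~\cite{PR20} for a general framework. We obtain the factorization differently. We take the block Cholesky factorization of the moment matrix of a genuine, exponentially tilted, distribution. A differential equation reduces every estimate to the diagonal blocks. After adding auxiliary variables, the large terms in these blocks cancel, because the rank of a sum of binary symmetric matrices becomes submodular. The auxiliary variables are suggested by the description of moments of stabilizer states through self-dual codes~\cite{NRS01,GNW21}.

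Section~\ref{Sec-Prelim} reviews chirps, pseudo-distributions and Wick products. Section~\ref{Sec-Lift} introduces the auxiliary variables and proves the cancellation. Section~\ref{Sec-Main} proves the main theorem. Sections~\ref{Sec-Single} and~\ref{Sec-Multi} apply it to single-user and multi-user reconstruction, and Section~\ref{Sec-Conc} lists open problems.

\subsection{Conventions}
Vectors are columns, and vectors and matrices are set in bold. We write $\Sym(n;2)$ for the symmetric $n\times n$ matrices over $\F_2$, $\cs(\bA)$ for the column space, and $[k]=\{1,\dots,k\}$. Coordinates of $\C^N$ are indexed by $\F_2^m$. The norm $\|\cdot\|$ is the Euclidean or the operator norm. The \emph{Schur test} states that a matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has norm at most $\sqrt{ab}$. The \emph{compression} of an operator to a subspace is its restriction followed by the orthogonal projection onto that subspace. Limits refer to $m\to\infty$ with $\eta$ fixed, and w.h.p.\ means with probability $1-o(1)$.

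\section{Preliminaries}\label{Sec-Prelim}

\subsection{Chirps and the Rank Filtration}
Let $\cQ_n$ be the space of quadratic forms $Q(\bx)=\sum_{i\le j}Q_{ij}x_ix_j$ on $\F_2^n$. The \emph{real chirps} are
\begin{equation}
\real=\big\{\bw_Q=N^{-1/2}\big[(-1)^{Q(\bx)}\big]_{\bx\in\F_2^m}\ \big|\ Q\in\cQ_m\big\}.
\end{equation}
Together with their negatives they form the exponentiated code $\RM(2,m)$. They are BCs, and thus belong to the codebook $\bssc$ of~\cite{PTC21}, which has one unit vector on the line of each stabilizer state.

We need only the following standard facts about $\bssc$. It has $2^m\prod_{r=1}^m(2^r+1)$ elements, and distinct elements satisfy $|\bw^\dagger\bw'|^2\in\{0,2^{-1},\dots,2^{-m}\}$. The $N^2$ Hermitian Pauli matrices $\bE$ satisfy $\bE^2=\bI$, and $\tr(\bE\bE')=0$ for $\bE\ne\bE'$. Finally,
\begin{equation}\label{e-cE}
c_\bE(\bw):=\bw^\dagger\bE\bw\in\{0,\pm1\}\quad\text{for all }\bw\in\bssc.
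\end{equation}

Let $L^2(\cQ_n)$ be the space of real functions on $\cQ_n$ with the uniform probability measure. It has the orthonormal basis
\begin{equation}
\chi_\bA(Q)=(-1)^{\sum_{i\le j}A_{ij}Q_{ij}},\qquad\bA\in\Sym(n;2).
\end{equation}
Note that $\chi_{\bv\bv\T}(Q)=(-1)^{Q(\bv)}$. The matrices $\bv\bv\T$ span $\Sym(n;2)$. Checking on them, we see that for every linear map $\bZ$ and every symmetric $\bS$,
\begin{equation}\label{e-chi}
\chi_\bS(Q\circ\bZ)=\chi_{\bZ\bS\bZ\T}(Q),\qquad
\chi_\bS\big((\ba\T\bx)(\bb\T\bx)\big)=(-1)^{\ba\T\bS\bb}.
\end{equation}
Put
\begin{equation}
\cF_D=\spann\{\chi_\bS\mid\bS\in\Sym(m;2),\ \rk\bS\le D\}\subset L^2(\cQ_m).
\end{equation}
Every real polynomial of degree at most $D$ in the entries of $\bw_Q$ lies in $\cF_D$.

\subsection{Pseudo-Distributions}
A \emph{pseudo-distribution of level $D$} on a finite set $\cV$ of complex vectors is a functional $\pE f=\sum_{\bw\in\cV}p(\bw)f(\bw)$, with real weights $p(\bw)$ of either sign, such that
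\begin{equation}
\pE1=1\quad\text{and}\quad\pE|f|^2\ge0\ \text{ for all polynomials $f(\bw,\overline\bw)$ of degree at most $D$.}
\end{equation}
The level $D$ (or degree $2D$) SoS relaxation of $\max_\cV f$ is the maximum of $\pE f$ over all such functionals.

A pseudo-distribution on a subset of $\cV$ is also one on $\cV$. Marginals of level $D$ pseudo-distributions have level $D$. So do products, since a tensor product of positive semidefinite forms is positive semidefinite. If $D\ge1$ and $\cV$ consists of unit vectors, then $\pE\bw\bw^\dagger$ is positive semidefinite with trace one, and $|\pE\bu^\dagger\bw|^2\le\pE|\bu^\dagger\bw|^2$ for every $\bu$.

\begin{rem}\label{R-exact}
On $\bssc$, the indicator of a codeword $\bw_0$ is a polynomial of degree at most $m+1$ in $|\bw_0^\dagger\bw|^2$. Hence at level $2m+2$ all weights are nonnegative and the relaxation is exact.
\end{rem}

\subsection{Wick Products}
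Let $\bz=(z_\bx)_{\bx\in\F_2^m}$ be variables, and write $\partial_\bx=\partial/\partial z_\bx$. Let $\bF$ be a matrix of real polynomials or formal power series in $\bz$. We denote its homogeneous part of degree $k$ by $\bF^{[k]}$. We write $\nabla\bF$ for the block row, and $\nc\bF$ for the block column, formed by the $N$ matrices $\partial_\bx\bF$. Thus $\nc^a\nabla^b\bF$ lists all derivatives of order $a+b$, with $a$ indices attached to the rows and $b$ to the columns.

If $\bF$ is homogeneous of degree $k$, the constant matrices $\nc^a\nabla^b\bF$ with $a+b=k$ are its \emph{flattenings}, and we put
\begin{equation}
\tn{\bF}=\frac1{k!}\max_{a+b=k}\big\|\nc^a\nabla^b\bF\big\|.
\end{equation}
For a general matrix polynomial, $\tn\bF=\sum_k\tn{\bF^{[k]}}$.

\begin{lem}\label{L-norm}
We have $\tn{\bF\T}=\tn{\bI\otimes\bF}=\tn\bF$ and $\tn{\bF\bF'}\le\tn\bF\,\tn{\bF'}$. If $\bF$ is homogeneous of degree $k\ge1$, then $k\tn\bF=\max\{\tn{\nabla\bF},\tn{\nc\bF}\}$.
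\end{lem}
\begin{proof}
The first two equalities are immediate. For the product we may take $\bF,\bF'$ homogeneous, of degrees $k,k'$. By the Leibniz rule, a flattening of $\bF\bF'$ is a sum of $\binom{k+k'}k$ matrices. Up to the order of indices, each is a flattening of $\bF$ tensored with an identity, times a flattening of $\bF'$ tensored with an identity. So each has norm at most $k!\,k'!\,\tn\bF\,\tn{\bF'}$. For the last claim, the flattenings of $\nabla\bF$ and $\nc\bF$ together are exactly those of $\bF$.
\end{proof}

Let $\by\sim\cN(\mathbf0,\bI_N)$. The \emph{Wick map} $\cW$ is the linear map that sends each monomial in $\bz$ to the corresponding product of monic Hermite polynomials in $\by$. Equivalently, $\cW e^{\bu\T\bz}=e^{\bu\T\by-\|\bu\|^2/2}$; see~\cite{Jan97}. Checking on exponentials gives the product formula $(\cW\bF)(\cW\bF')(\cW\bF'')=\cW(\bF\star\bF'\star\bF'')$, where
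\begin{equation}\label{e-star}
\bF\star\bF'\star\bF''=\sum_{a,b,c\ge0}\frac1{a!\,b!\,c!}\,\big(\nabla^{a+c}\bF\big)\big(\bI_{N^c}\otimes\nc^a\nabla^b\bF'\big)\big(\nc^{b+c}\bF''\big).
\end{equation}
It is known that flattenings control the norm of a Gaussian matrix polynomial~\cite{HP93,BLNH25}. We prove the version that we need.

\begin{lem}\label{L-gauss}
Let $k,q\ge1$ be integers. If $\bF$ has degree at most $k$ and at most $4^q$ columns, then $\E\|\cW\bF\|\le2(4qk)^{k/2}\tn\bF$.
\end{lem}
\begin{proof}
In Gaussian space, $\partial_\bx$ (now acting on $\by$) has adjoint $\partial_\bx^*=y_\bx-\partial_\bx$. Multiplication by $\cW(z_{\bx_1}\cdots z_{\bx_j})$ equals $\sum_{Y\subset[j]}\prod_{i\in Y}\partial^*_{\bx_i}\prod_{i\notin Y}\partial_{\bx_i}$. Hence for vectors $\bff,\bg$ of polynomials in $\by$,
\[
\E\,\bff\T(\cW\bF^{[j]})\bg=\frac1{j!}\sum_{a=0}^j\binom ja\,\E\,(\nc^a\bff)\T\big(\nc^a\nabla^{j-a}\bF^{[j]}\big)(\nc^{j-a}\bg).
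\]
The Hermite expansion shows that $\E\|\nc\bff\|^2\le\deg(\bff)\,\E\|\bff\|^2$. If $\bff,\bg$ have degree at most $qk$ and unit $L^2$ norm, the displayed sum is therefore at most $(4qk)^{j/2}\tn{\bF^{[j]}}$. So multiplication by $\cW\bF$, or by its transpose, increases the $L^2$ norm of a vector of degree at most $(q-1)k$ by a factor of at most $\lambda=(4qk)^{k/2}\tn\bF$. Apply the two matrices alternately, $q$ times in total, to each standard basis vector. This gives
\[
\E\|\cW\bF\|^{2q}\le\E\tr\big((\cW\bF)\T\cW\bF\big)^q\le4^q\lambda^{2q},
\]
and Jensen's inequality finishes the proof.
\end{proof}

\section{Chirps with Auxiliary Variables}\label{Sec-Lift}

\subsection{The Lift}
Put $t=2m^2$ and $n=m+t$. A vector $(\bx,\bu)\in\F_2^m\times\F_2^t$ is said to lie \emph{over} $\bx$. Let $\cH=L^2(\cQ_n)$, and let $\cH_d$ be spanned by the $\chi_\bA$ with $\rk\bA=d$. Blocks will refer to the decomposition $\cH=\bigoplus_d\cH_d$. For $\bx\in\F_2^m$, let $\bJ_\bx$ be multiplication by
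\begin{equation}
\omega_\bx(P)=2^{-t/2}\sum_{\bu\in\F_2^t}(-1)^{P(\bx,\bu)},\qquad\text{so that}\qquad
\bJ_\bx\chi_\bA=2^{-t/2}\sum_{\bv\text{ over }\bx}\chi_{\bA+\bv\bv\T}.
\end{equation}
The $\bJ_\bx$ are symmetric and block tridiagonal, and they commute. Let $\bJ_\bx^+$ be the part of $\bJ_\bx$ that maps each $\cH_d$ to $\cH_{d+1}$.

\begin{rem}
The vector $[\omega_\bx(P)]_\bx$ arises by projecting $t$ qubits of a stabilizer state onto a stabilizer state. So it is zero or a multiple of a real BSSC. In this sense the proof passes through subspace chirps, even though its conclusion is about $\RM(2,m)$.
\end{rem}

\begin{lem}\label{L-raise}
Restricted to $\cH_d$, the block row of the $N$ operators $\bJ_\bx^+$ has norm at most $2^{(d+1)/2}$. Their block column has norm at most $2^{(d+1)/2}\sqrt N$.
\end{lem}
\begin{proof}
Suppose that $\rk\bA=d$ and that $\bB=\bA+\bv\bv\T$ has rank $d+1$. Then $\cs(\bB)=\cs(\bA)+\spann\{\bv\}$ contains $\bv$. So each $\bB$ arises from at most $2^{d+1}$ pairs $(\bA,\bv)$, and both matrices have row sums at most $2^{d+1-t/2}$. Their column sums are at most $2^{t/2}$ and $2^{t/2}N$ respectively. Apply the Schur test.
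\end{proof}

The next lemma takes us back to $m$ variables.

\begin{lem}\label{L-R}
There is a linear map $\bR:\cH\to L^2(\cQ_m)$ of norm at most $1$ such that:
\begin{enumerate}
\item[(i)] $(\bR\bJ_\bx f)(Q)=(-1)^{Q(\bx)}(\bR f)(Q)$.
\item[(ii)] $\bR\chi_\bA=r_\bA\chi_\bS$, where $r_\bA\in\R$ and $\bS$ is the upper left $m\times m$ corner of $\bA$.
\item[(iii)] For every $\bS$, the sum of $r_\bA^2$ over all $\bA$ with corner $\bS$ and $\rk\bA=\rk\bS$ is at least $1/25$.
\end{enumerate}
\end{lem}
\begin{proof}
Call $P\in\cQ_n$ \emph{good} if $q=P(\mathbf0,\cdot)$ is equivalent to $u_1u_2+\dots+u_{t-1}u_t$. The bilinear form of a uniform $q$ is nonsingular with probability $\prod_{i=1}^{t/2}(1-2^{1-2i})>2/5$. More than half of the quadratic forms with a given nonsingular bilinear form are of the required type~\cite[Ch.~15]{MS77}. So $P$ is good with probability $\rho>1/5$. Completing the square, a good $P$ can be written uniquely as
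\[
P(\bx,\bu)=Q(\bx)+q(\bu+\bZ\bx),\qquad Q\in\cQ_m,\quad\bZ\in\F_2^{t\times m}.
\]
For a uniform good $P$, the three parameters $Q,q,\bZ$ are independent and uniform. Define $(\bR f)(Q)=\rho\,\E_{q,\bZ}f(P)$. Jensen's inequality gives $\|\bR f\|^2\le\rho\|f\|^2$. Since $\sum_\bu(-1)^{q(\bu)}=2^{t/2}$, a good $P$ has $\omega_\bx(P)=(-1)^{Q(\bx)}$, which is (i). Claim (ii) follows from~\eqref{e-chi}, because $\chi_\bA$ is a character.

For (iii), let $r=\rk\bS$ and consider the matrices
\[
\bA=\begin{bmatrix}\bI\\\bZ'\end{bmatrix}\bS\begin{bmatrix}\bI\\\bZ'\end{bmatrix}\T,\qquad\bZ'\in\F_2^{t\times m}.
\]
They have rank $r$, and their lower left corner $\bZ'\bS$ takes $2^{tr}$ values. By~\eqref{e-chi}, $\chi_\bA(P)=\chi_\bS(Q)\chi_\bS(q\circ(\bZ+\bZ'))$. Given $q$, the form $q\circ(\bZ+\bZ')$ is a sum of $t/2$ products $(\ba\T\bx)(\bb\T\bx)$ with independent uniform $\ba,\bb$. As $\E(-1)^{\ba\T\bS\bb}=2^{-r}$, we get $r_\bA=\rho2^{-tr/2}$. The sum in (iii) is thus at least $\rho^2$.
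\end{proof}

\subsection{Structure of the Schur Complements}
The power series
\begin{equation}\label{e-chol}
\bG(\bz)=\exp\Big(\sum_\bx z_\bx\bJ_\bx\Big)
\end{equation}
is symmetric and has constant term $\bI$. It therefore has a unique block Cholesky factorization $\bG=\bT\bLa\bT\T$. Here $\bT$ is block lower triangular with identity diagonal blocks, and $\bLa=\bigoplus_d\bLa_d$ is block diagonal and symmetric. Both have constant term $\bI$.

The block $\bLa_d$ is a Schur complement. Put $\bX=\bG-\bI$, and let $\bP_d$ and $\bP_{<d}$ be the projections onto $\cH_d$ and $\cH_{<d}$. Expanding the inverse as a geometric series gives
\begin{equation}\label{e-schur}
\bLa_d=\bP_d+\sum_{r\ge0}(-1)^r\,\bP_d\bX(\bP_{<d}\bX)^r\bP_d.
\end{equation}

Fix $d$ and $k\ge1$. A \emph{path} from $\bA$ to $\bB$, both of rank $d$, is a sequence $\bv_1,\dots,\bv_k\in\F_2^n$ with $\bA+\bB=\sum_i\bv_i\bv_i\T$. For $Y\subset[k]$ put
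\begin{equation}\label{e-f}
f(Y)=\rk\Big(\bA+\sum_{i\in Y}\bv_i\bv_i\T\Big)=\rk\Big(\bB+\sum_{i\notin Y}\bv_i\bv_i\T\Big).
\end{equation}
Let $\cP=\{Y\mid f(Y)<d\}$, which contains neither $\emptyset$ nor $[k]$. The \emph{weight} of the path is the sum of $(-1)^r$ over all chains $Y_1\subsetneq\dots\subsetneq Y_r$ in $\cP$, including the empty chain. Each chain determines an ordered partition of $[k]$, so the weight has absolute value at most $k^k$.

Differentiating~\eqref{e-schur} at $\bz=\mathbf0$ distributes the derivatives over the $r+1$ factors $\bX$, with at least one on each. Therefore
\begin{equation}\label{e-entry}
\big[\partial_{\bx_1}\cdots\partial_{\bx_k}\bLa_d(\mathbf0)\big]_{\bA,\bB}
=2^{-tk/2}\sum\text{weight}(\bv_1,\dots,\bv_k),
\end{equation}
where the sum is over paths from $\bA$ to $\bB$ with $\bv_i$ over $\bx_i$.

To count paths we use the subspaces
\[
U_Y=\cs(\bA)+\spann\{\bv_i\mid i\in Y\},\qquad U'_Y=\cs(\bB)+\spann\{\bv_i\mid i\notin Y\}.
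\]
Their sum is $U:=U_{[k]}=U'_\emptyset$ for every $Y$. Write
\[
\dim U=d+p,\qquad\dim U_Y=d+p_1(Y),\qquad\dim U'_Y=d+p_2(Y).
\]

\begin{lem}\label{L-cancel}
Every path has $p\le k/2$. If $p=k/2$ and the weight is nonzero, then $p_1(Y)+p_2(Y)\ge k/2$ for every $Y$.
\end{lem}
\begin{proof}
The matrix in~\eqref{e-f} has its columns in $U_Y\cap U'_Y$, so
\begin{equation}\label{e-up}
f(Y)\le d+p_1(Y)+p_2(Y)-p.
\end{equation}
This matrix can be written as $\bZ\bS\bZ\T$, where $\bS$ is invertible of size $d+|Y|$ and $\cs(\bZ)=U_Y$. Sylvester's rank inequality gives $f(Y)\ge d+2p_1(Y)-|Y|$. Taking $Y=[k]$ shows that $p\le k/2$. In the same way, $f(Y)\ge d+2p_2(Y)-(k-|Y|)$.

Assume $p=k/2$. Averaging the two lower bounds shows that~\eqref{e-up} is an equality. Since $p_1$ and $p_2$ are submodular, so is $f$. It remains to show that the weight vanishes if $\cP$ is nonempty.

Let $Y_*\in\cP$ minimize $f$. Then
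\[
f(Y\cup Y_*)\le f(Y)+f(Y_*)-f(Y\cap Y_*)\le f(Y),
\]
so $Y\mapsto Y\cup Y_*$ maps $\cP$ to itself. We finish with the closure argument for M\"obius functions~\cite{Rota64}; all sets below range over $\cP$. Let $\mu(Y)$ be the sum of $(-1)^r$ over the chains with largest element $Y$. Adding or removing $Z$ pairs off the chains of subsets of $Z$, so $\sum_{Y\subset Z}\mu(Y)=-1$. Put $\nu(Z)=\sum_{Y\cup Y_*=Z}\mu(Y)$. For every $Z\supset Y_*$,
\[
\sum_{Y_*\subset Z'\subset Z}\nu(Z')=\sum_{Y\subset Z}\mu(Y)=-1.
\]
By induction, $\nu(Y_*)=-1$ and $\nu$ vanishes elsewhere. The weight is $1+\sum_Z\nu(Z)=0$.
\end{proof}

\begin{prop}\label{P-schur}
For every $d$ and $1\le k\le m$ we have $\tn{\bLa_d^{[k]}}\le\big(48\cdot2^{d+k}N^{1/4}\big)^k$.
\end{prop}
\begin{proof}
A flattening has rows $(\bA,(\bx_i)_{i\in Y})$ and columns $(\bB,(\bx_i)_{i\notin Y})$ for some fixed $Y$. Divide the paths into at most $(k+1)^3$ classes according to $(p,p_1,p_2)$, where $p_j=p_j(Y)$.

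Fix a class and a row. Choose the $\bv_i$ one at a time, starting with those with $i\in Y$. Call $\bv_i$ \emph{new} if it is outside the span of $\cs(\bA)$ and the earlier vectors. There are at most $2^k$ patterns of new vectors. A vector that is not new has at most $2^{d+k}$ possible values. Each of the $p_1$ new vectors with $i\in Y$ has at most $2^t$, because $\bx_i$ is given. Each of the other $p-p_1$ new vectors has at most $2^tN$. So the row contains at most $2^{k(d+k+1)}2^{tp}N^{p-p_1}$ paths of the class. Starting from $\bB$ instead, a column contains at most $2^{k(d+k+1)}2^{tp}N^{p-p_2}$. By~\eqref{e-entry} and the Schur test, the class contributes a matrix of norm at most
\begin{equation}\label{e-class}
k^k\,2^{k(d+k+1)}\cdot\Big(2^{t(p-k/2)}N^{p-(p_1+p_2)/2}\Big).
\end{equation}
If $p<k/2$, the factor in parentheses is at most $2^{-t/2}N^{k/2}\le1$. If $p=k/2$ and the class contains a path of nonzero weight, it is at most $N^{k/4}$ by Lemma~\ref{L-cancel}. Now sum over the classes, divide by $k!$, and use $(k+1)^3\le8^k$ and $k^k\le3^kk!$.
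\end{proof}

\begin{exa}
Let $d=1$, $k=2$, $\bA=\ba\ba\T$ and $\bB=\bb\bb\T$ with $\ba\ne\bb$. The path $\bv_1=\ba$, $\bv_2=\bb$ has $p=1$, and $p_1=p_2=0$ at $Y=\{1\}$. Such paths would contribute a factor $N$ in~\eqref{e-class}, where we can afford only $\sqrt N$. But here $\cP=\{\{1\}\}$, so the weight is $1-1=0$.
\end{exa}

\section{Construction of Pseudo-Chirps}\label{Sec-Main}
Fix integers $1\le D\le\tau\le m$ and put $\beta=192\cdot8^\tau N^{1/4}$. The norm $\tn\cdot$ of a homogeneous block diagonal matrix is the largest norm of a block. So on $\cH_{\le2\tau}$, Proposition~\ref{P-schur} and the geometric series for $\bLa^{-1}$ give
\begin{equation}\label{e-La}
\tn{\bLa^{[k]}}\le(\beta/4)^k,\qquad\tn{(\bLa^{-1})^{[k]}}\le(\beta/2)^k\qquad(0\le k\le\tau).
\end{equation}

\subsection{The Triangular Factor}
The factor $\bT$ is determined by $\bLa$ through a differential equation. Put $\bK_\bx=\bT^{-1}\partial_\bx\bT$, which is strictly block lower triangular. From $\partial_\bx\bG=\bJ_\bx\bG$ we get
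\[
\bK_\bx\bLa+\partial_\bx\bLa+\bLa\bK_\bx\T=\bT^{-1}\bJ_\bx\bT\bLa.
\]
Since $\bJ_\bx$ is block tridiagonal, $\bT^{-1}\bJ_\bx\bT$ agrees with $\bJ_\bx$ above the block diagonal. Comparing these parts gives $\bLa\bK_\bx\T=(\bJ_\bx^+)\T\bLa$, that is,
\begin{equation}\label{e-K}
\bK_\bx=\bLa\bJ_\bx^+\bLa^{-1}.
\end{equation}
Let $\bK$ be the block row, and $\overline\bK$ the block column, of the $\bK_\bx$ compressed to $\cH_{\le2\tau}$. Lemma~\ref{L-raise} and~\eqref{e-La} give, for $k\le\tau$,
\begin{equation}\label{e-Kbound}
\tn{\bK^{[k]}}\le2^{\tau+1}(\beta/2)^k\le N^{-1/4}\beta^{k+1},\qquad\tn{\overline\bK^{[k]}}\le N^{1/4}\beta^{k+1}.
\end{equation}

Let $\bDe$ act on $\cH_d$ as the scalar $N^{d/4}$, and define
\begin{equation}
\bV_a=\bT^{-1}\nabla^a\bT,\qquad\bPi=\bT^{-1}\bR\T\bR\,\bG\,\bT\mT=\bT^{-1}\bR\T\bR\,\bT\bLa.
\end{equation}
By Lemma~\ref{L-R}(i), $\bR\T\bR$ commutes with each $\bJ_\bx$. Hence $\bPi$ is symmetric. Note also that compression to $\cH_{\le D}$ respects products and inverses of block lower triangular matrices.

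\begin{lem}\label{L-bounds}
After compression to $\cH_{\le D}$, the following hold for $a,k\ge0$ with $a+k\le\tau$:
\[
\tn{\bDe^{-1}\bT^{[k]}\bDe}\le\beta^k,\qquad\tn{\bV_a^{[k]}}\le(2\tau)^a\beta^{a+k},\qquad\tn{\bPi^{[k]}}\le(2\beta)^k.
\]
\end{lem}
\begin{proof}
Let $\widetilde\bT=\bDe^{-1}\bT\bDe$. By~\eqref{e-K}, $\bK_\bx$ raises the rank by exactly one, so $\partial_\bx\widetilde\bT=N^{-1/4}\widetilde\bT\bK_\bx$. Lemma~\ref{L-norm} and~\eqref{e-Kbound} give
\[
k\tn{\widetilde\bT^{[k]}}\le\sum_{i<k}\tn{\widetilde\bT^{[i]}}\beta^{k-i}.
\]
The first bound follows by induction on $k$.

Next, $\bV_0=\bI$ and $\bV_{a+1}=\bK(\bI_N\otimes\bV_a)+\nabla\bV_a$. If the second bound holds for $a$, and $a+1+k\le\tau$, then
\[
\tn{\bV_{a+1}^{[k]}}\le\sum_{i=0}^k\beta^{i+1}\tn{\bV_a^{[k-i]}}+(k+1)\tn{\bV_a^{[k+1]}}\le2(k+1)(2\tau)^a\beta^{a+1+k}.
\]
So it holds for $a+1$.

For the third bound, use~\eqref{e-K} to compute, on all of $\cH$,
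\begin{equation}\label{e-Pi}
\partial_\bx\bPi=-\bK_\bx\bPi+\bPi\big(\bJ_\bx^++\bLa^{-1}\partial_\bx\bLa\big).
\end{equation}
On $\cH_{\le2\tau}$, consider the block row of the operators in parentheses. Its constant term has norm at most $2^\tau+\beta/4\le\beta$. For $1\le j<\tau$, its part of degree $j$ has norm at most
\[
\sum_{i=0}^j(\beta/2)^{j-i}(i+1)(\beta/4)^{i+1}\le\beta^{j+1}.
\]
The compression of~\eqref{e-Pi} to $\cH_{\le e}$ involves $\bPi$ only on $\cH_{\le e+1}$. So let $\pi_k$ be the norm $\tn\cdot$ of $\bPi^{[k]}$ compressed to $\cH_{\le2\tau-k}$. By symmetry, $\nabla\bPi^{[k]}$ and $\nc\bPi^{[k]}$ are transposes of each other. Lemma~\ref{L-norm} now gives $k\pi_k\le2\sum_{i<k}\pi_i\beta^{k-i}$. Since $\pi_0\le1$, we get $\pi_k\le(2\beta)^k$. Finally, $2\tau-k\ge D$.
\end{proof}

\subsection{Factorization of the Moment Matrix}
From now on $\bT,\bV_a,\bPi,\bDe$ are compressed to $\cH_{\le D}$, and $\bR$ is restricted to $\cH_{\le D}$. By Lemma~\ref{L-R}, $\bR$ is then a map to $\cF_D$, and $\bR\bR\T$ is diagonal with entries at least $1/25$. Let $\bM(\bz)$ be the compression to $\cF_D$ of multiplication by $\exp\big(\sum_\bx z_\bx(-1)^{Q(\bx)}\big)$. Lemma~\ref{L-R}(i) and the definition of $\bPi$ give
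\begin{equation}\label{e-RMR}
\bR\T\bM\bR=\bT\bPi\bT\T.
\end{equation}
The Wick map is not multiplicative. However, all the resulting corrections to~\eqref{e-RMR} can be placed in the middle factor.

\begin{lem}\label{L-factor}
There are matrix polynomials $\bC_k$, $0\le k<\tau$, with $\bC_0=\bR\T\bR$, $\deg\bC_k\le k$ and $\tn{\bC_k}\le(96\tau^2\beta)^k$, such that for every $k<\tau$,
\begin{equation}\label{e-factor}
\bR\T(\cW\bM^{[k]})\bR=\sum_{i+j+l=k}(\cW\bT^{[i]})(\cW\bC_j)(\cW\bT^{[l]})\T.
\end{equation}
\end{lem}
\begin{proof}
For $r<\tau$ define
\[
\Phi_r(\bC)=\sum_{a+b+2c+i+l=r}\frac1{a!\,b!\,c!}\,\bV_{a+c}^{[i]}\big(\bI_{N^c}\otimes\nc^a\nabla^b\bC\big)\big(\bV_{b+c}^{[l]}\big)\T.
\]
Then $\Phi_0(\bC)=\bC$, and $\Phi_r$ raises the degree by at most $r$. The sum has at most $(r+1)^4\le16^r$ terms. By Lemmas~\ref{L-norm} and~\ref{L-bounds},
\begin{equation}\label{e-Phi}
\tn{\Phi_r(\bC)}\le(32\tau^2\beta)^r\tn\bC\qquad\text{if }\deg\bC\le\tau.
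\end{equation}
Substituting $\nabla^a\bT=\bT\bV_a$ in~\eqref{e-star} gives
\begin{equation}\label{e-TCT}
\sum_{i+l=s}\bT^{[i]}\star\bC\star(\bT^{[l]})\T=\sum_{i+r+l=s}\bT^{[i]}\,\Phi_r(\bC)\,(\bT^{[l]})\T\qquad(s<\tau).
\end{equation}
Now define $\bC_k=\bPi^{[k]}-\sum_{r=1}^k\Phi_r(\bC_{k-r})$, so that $\sum_{r+j=k}\Phi_r(\bC_j)=\bPi^{[k]}$. By~\eqref{e-TCT}, the right-hand side of~\eqref{e-factor} is the Wick image of $(\bT\bPi\bT\T)^{[k]}$. Thus~\eqref{e-factor} follows from~\eqref{e-RMR}. The bounds on $\bC_k$ follow by induction from~\eqref{e-Phi}, Lemma~\ref{L-bounds}, and $1+\sum_{j<k}3^j\le3^k$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{T-main}
Fix $0<\eta<1/4$ and let $\by\sim\cN(\mathbf0,\bI_N)$. W.h.p.\ there is a pseudo-distribution on $\real$ of some level $D\ge\eta^2m/64$ such that
\begin{equation}\label{e-mean}
\pE\bw=N^{-3/4-\eta}(\by+\be),\qquad\|\be\|=o(\sqrt N).
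\end{equation}
Moreover, $\pE f^2\ge0$ for every $f\in\cF_D$.
\end{theo}
\begin{proof}
Choose
\[
\varepsilon=N^{-1/4-\eta},\qquad\theta=N^{-4\eta/5},\qquad\tau=\lfloor\eta m/30\rfloor,\qquad D=\lfloor\eta\tau/2\rfloor.
\]
For large $m$ we have $D\ge\eta^2m/64$. Also $\varepsilon\beta\le192N^{-9\eta/10}$. Following~\cite{BHK19}, take the truncated likelihood ratio
\[
p(Q)=\sum_{k<\tau}\frac{\varepsilon^k}{k!}\,\cW\Big[\Big(\sum_\bx z_\bx(-1)^{Q(\bx)}\Big)^k\Big],
\]
and put $\pE f=\E_Q[pf]/\E_Q[p]$, with $Q$ uniform on $\cQ_m$. On $\cF_D$, the quadratic form $\E_Q[pf^2]$ has matrix $\widehat\bM=\sum_{k<\tau}\varepsilon^k\cW\bM^{[k]}$.

\emph{Norm estimates.} Let $\zeta(\bz)=\E_Q\exp\big(\sum_\bx z_\bx(-1)^{Q(\bx)}\big)$. By~\eqref{e-RMR}, the $(\chi_{\mathbf0},\chi_{\mathbf0})$ entry of $\bPi$ is $r_{\mathbf0}^2\zeta$. Hence $\tn{\zeta^{[k]}}\le25(2\beta)^k$ for $k\le\tau$. For $1\le k\le\tau$, let $\bF$ be any of
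\[
\bDe^{-1}\bT^{[k]}\bDe,\qquad\zeta^{[k]},\qquad\nc\zeta^{[k]},\qquad\bC_k\ \ (\text{if }k<\tau).
\]
Then $\deg\bF\le k$ and $\tn\bF\le(100\tau^2\beta)^k$. Apply Lemma~\ref{L-gauss} with $q=n^2\le9m^4$. It gives $\E\|\varepsilon^k\cW\bF\|\le(m^{O(1)}N^{-9\eta/10})^k$. By Markov's inequality,
\begin{equation}\label{e-good}
\|\varepsilon^k\cW\bF\|\le\theta^k
\end{equation}
fails with probability at most $(m^{O(1)}N^{-\eta/10})^k$. Summing over $k$, w.h.p.\ \eqref{e-good} holds for all these $k$ and $\bF$. We assume this from now on.

\emph{Positivity.} Put $\widehat\bT=\sum_{k<\tau}\varepsilon^k\cW\bT^{[k]}$ and $\widehat\bC=\sum_{k<\tau}\varepsilon^k\cW\bC_k$. By~\eqref{e-good},
\[
\|\widehat\bC-\bR\T\bR\|\le2\theta,\qquad\|\bDe^{-1}\widehat\bT\bDe-\bI\|\le2\theta,\qquad\|\varepsilon^k\cW\bT^{[k]}\|\le N^{D/4}\theta^k.
\]
In particular $\|\widehat\bT^{-1}\|\le2N^{D/4}$. By Lemma~\ref{L-factor}, the terms of $\widehat\bT\widehat\bC\widehat\bT\T$ of order less than $\tau$ in $\varepsilon$ add up to $\bR\T\widehat\bM\bR$. There are at most $\tau^3$ other terms, each of norm at most $N^{D/2}\theta^\tau$. Since $N^D\theta^\tau\le N^{-3\eta\tau/10}$, we get
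\[
\big\|\widehat\bT^{-1}\bR\T\widehat\bM\bR\widehat\bT\mT-\bR\T\bR\big\|\le2\theta+4\tau^3N^D\theta^\tau=o(1).
\]
Recall that $\bR\T\bR$ has $\dim\cF_D$ eigenvalues that are at least $1/25$. On the span of the corresponding eigenvectors, the form $\widehat\bT^{-1}\bR\T\widehat\bM\bR\widehat\bT\mT$ is therefore positive definite. So $\bR\widehat\bT\mT$ is injective on this span, and maps it onto $\cF_D$. It follows that $\widehat\bM$ is positive definite.

\emph{The mean.} First, $\E_Q[p]=\sum_{k<\tau}\varepsilon^k\cW\zeta^{[k]}=1+O(\theta)$. The functions $(-1)^{Q(\bx)}$ are distinct characters, and only $\bx=\mathbf0$ gives the trivial one. Hence $\zeta^{[1]}=z_{\mathbf0}$ and $\zeta^{[2]}=\frac12\sum_\bx z_\bx^2$. With $\be_{\mathbf0}$ the standard basis vector at $\mathbf0$,
\[
\sqrt N\,\E_Q[p\,\bw_Q]=\sum_{k=1}^\tau\varepsilon^{k-1}\cW\nc\zeta^{[k]}=\be_{\mathbf0}+\varepsilon\by+\sum_{k=3}^\tau\varepsilon^{k-1}\cW\nc\zeta^{[k]}.
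\]
By~\eqref{e-good}, the last sum has norm at most $2\theta^3/\varepsilon=2N^{1/4-7\eta/5}$. Both this and $\|\be_{\mathbf0}\|=1$ are negligible compared with $\varepsilon\sqrt N=N^{1/4-\eta}$. Since $\|\by\|=O(\sqrt N)$ w.h.p., \eqref{e-mean} follows.
\end{proof}

\section{Reconstruction of a Single BSSC}\label{Sec-Single}
Consider the signal
\begin{equation}\label{e-single}
\bs=h\bw_0+\bn,\qquad\bw_0\in\bssc,\quad|h|^2=\cE,\quad\bn\sim\CN(\mathbf0,\bI_N),
\end{equation}
where $\bw_0$ and $h$ are fixed but unknown. The ML decoder maximizes $|\bs^\dagger\bw|^2$ over $\bssc$. The \emph{level $D$ decoder} maximizes $\pE|\bs^\dagger\bw|^2$, and we denote the optimal value by $\|\bs\|_D^2$. Note that $\|\cdot\|_D$ satisfies the triangle inequality and that $\|\bs\|_D\le\|\bs\|$. As is customary for decoding by relaxation~\cite{FWK05,GL18}, the decoder \emph{succeeds} if the transmitted codeword is the unique optimum. Here this means that every optimizer has $\pE\bw\bw^\dagger=\bw_0\bw_0^\dagger$.

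We first express shift and multiply as an SoS proof. For Hermitian $\bX$ put $\xi(\bX)=\max_{\bE\ne\bI}|\tr(\bX\bE)|$.

\begin{lem}\label{L-shift}
Every pseudo-distribution of level at least $4$ on $\bssc$ satisfies
\[
\pE\bw^\dagger\bX\bw\le\frac{\tr\bX}N+\xi(\bX),\qquad
\pE\bw^\dagger\bX\bw\le\bw_0^\dagger\bX\bw_0+2\xi(\bX)\big(1-\pE|\bw_0^\dagger\bw|^2\big).
\]
\end{lem}
\begin{proof}
Let $j$ be an integer. By~\eqref{e-cE}, $(c_\bE-j)^2\pm(c_\bE-j)$ is a nonnegative function of a variable with three values. So it is the square of a polynomial of degree at most $2$ in $c_\bE$. Hence $|\pE c_\bE-j|\le\pE(c_\bE-j)^2$. Expand $\bw^\dagger\bX\bw=N^{-1}\sum_\bE\tr(\bX\bE)c_\bE(\bw)$, and recall that $c_\bI=1$. The first claim follows by taking $j=0$, since $\sum_\bE c_\bE^2=N$. The second follows by taking $j=c_\bE(\bw_0)$, since $\sum_\bE(c_\bE(\bw)-c_\bE(\bw_0))^2=2N(1-|\bw_0^\dagger\bw|^2)$.
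\end{proof}

For a unit vector $\bu$ we have $\Pr(|\bu^\dagger\bn|>a)=e^{-a^2}$. For $\bE\ne\bI$ and $|\lambda|\le1/2$ we have $\E\exp(\lambda\bn^\dagger\bE\bn)=(1-\lambda^2)^{-N/2}\le e^{N\lambda^2}$. Chernoff and union bounds show that, w.h.p.,
\begin{equation}\label{e-noise}
\max_{\bw\in\bssc}|\bn^\dagger\bw|\le m,\qquad\max_\bE|\bn^\dagger\bE\bw_0|\le2\sqrt m,\qquad\xi(\bn\bn^\dagger)\le3\sqrt{Nm}.
\end{equation}

\begin{cor}\label{C-fid}
Fix $0<\eta<1/2$ and let $4\le D\le\eta^2m/1024$. W.h.p.,
\[
\tfrac13N^{1/2-\eta/2}\le\|\bn\|_D^2\le4\sqrt{Nm}.
\]
In particular, w.h.p.\ level $D$ cannot certify that the stabilizer fidelity $\max_\bw|\bn^\dagger\bw|^2/\|\bn\|^2$ of the Haar random state $\bn/\|\bn\|$ is below $N^{-1/2-\eta}$, although it is $O(m^2/N)$.
\end{cor}
\begin{proof}
W.h.p.\ $\|\bn\|^2=(1+o(1))N$, so the upper bound follows from Lemma~\ref{L-shift} and~\eqref{e-noise}. Write $\bn=(\by_1+i\by_2)/\sqrt2$, and apply Theorem~\ref{T-main} to $\by_1$ with $\eta/4$ in place of $\eta$. The real part of $\pE\bn^\dagger\bw$ is then $(1+o(1))N^{1/4-\eta/4}/\sqrt2$, which gives the lower bound.
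\end{proof}

\begin{theo}\label{T-single}
Fix $0<\eta<1/2$ and let $4\le D\le\eta^2m/1024$. In the model~\eqref{e-single}, the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $\cE\ge49m^2$, the ML decoder returns $\bw_0$.
\item[(ii)] If $\cE\ge7\sqrt{Nm}$, the level $D$ decoder succeeds.
\item[(iii)] If $\cE\le N^{1/2-\eta}$, the level $D$ decoder fails, and every codeword has $|\bs^\dagger\bw|^2=o(\|\bs\|_D^2)$. Moreover, a pseudo-distribution that depends on the noise alone attains $(1-o(1))\|\bs\|_D^2$.
\end{enumerate}
\end{theo}
\begin{proof}
Assume~\eqref{e-noise}. For (i), we have $|\bs^\dagger\bw_0|\ge\sqrt\cE-m$. Every other codeword has $|\bs^\dagger\bw|\le\sqrt{\cE/2}+m$, which is smaller.

For (ii), put $\bX=\bs\bs^\dagger-\cE\bw_0\bw_0^\dagger$. Then $\xi(\bX)\le4\sqrt{\cE m}+3\sqrt{Nm}<\cE/2$ for large $m$. Lemma~\ref{L-shift} gives
\[
\pE|\bs^\dagger\bw|^2\le|\bs^\dagger\bw_0|^2-\big(\cE-2\xi(\bX)\big)\big(1-\pE|\bw_0^\dagger\bw|^2\big).
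\]
So an optimizer has $\pE|\bw_0^\dagger\bw|^2=1$. As $\pE\bw\bw^\dagger$ is positive semidefinite with trace one, it equals $\bw_0\bw_0^\dagger$.

For (iii), Corollary~\ref{C-fid} gives $\sqrt\cE+m=o(\|\bn\|_D)$. Hence $\|\bs\|_D=(1+o(1))\|\bn\|_D$, whereas $|\bs^\dagger\bw|\le\sqrt\cE+m$ for every codeword. An optimizer for $\bn$ satisfies $(\pE|\bs^\dagger\bw|^2)^{1/2}\ge\|\bn\|_D-\sqrt\cE$, which proves the last claim.
\end{proof}

By Remark~\ref{R-exact}, the level needed for $49m^2\le\cE\le N^{1/2-\eta}$ is therefore $\Theta(\log N)$. The theorem holds equally for BCs, because the proof applies to every codebook between $\real$ and $\bssc$.

Theorem~\ref{T-main} also applies to binary noise. Regard a binary code as a subset of $\{\pm N^{-1/2}\}^N$. Given a received word $\br\in\{\pm1\}^N$, the level $D$ decoder now maximizes $\pE\br\T\bw$.

\begin{cor}\label{C-RM}
Fix $0<\eta<1/4$. Let $1\le D\le\eta^2m/256$, $2\le r\le m$, and $0\le\delta\le N^{-1/4-\eta}$. Send a codeword of $\RM(r,m)$ over the binary symmetric channel with crossover probability $1/2-\delta$. W.h.p.\ this codeword is not optimal for the level $D$ decoder. Also, w.h.p.\ level $D$ cannot certify that a uniformly random word has Hamming distance at least $N/2-N^{3/4-\eta}$ from $\RM(2,m)$.
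\end{cor}
\begin{proof}
Changing signs according to a codeword preserves the code and the degrees of polynomials. So we may assume that the all-ones word was sent. Couple $\br$ with a standard Gaussian $\by$ so that $r_\bx\ne\operatorname{sign}y_\bx$ with probability $\delta$. Then $\|\br-\operatorname{sign}\by\|=o(\sqrt N)$ w.h.p. Theorem~\ref{T-main}, with $\eta/2$, gives
\[
\sqrt N\,\pE\br\T\bw=N^{-1/4-\eta/2}\big(\|\by\|_1+o(N)\big)=\Theta(N^{3/4-\eta/2}).
\]
The transmitted word only achieves $\sum_\bx r_\bx=2\delta N+O(m\sqrt N)$. For the last claim take $\delta=0$, and note that the Hamming distance is $(N-\sqrt N\,\br\T\bw)/2$.
\end{proof}

By comparison, a union bound shows that exhaustive search decodes $\RM(2,m)$ once $\delta$ is a large constant multiple of $m/\sqrt N$.

The barrier is not specific to the SoS hierarchy. A \emph{semidefinite relaxation of size $k$} of $\real$ consists of an affine space $\cA$ of real symmetric $k\times k$ matrices, an affine map $\phi:\cA\to\R^N$, and positive semidefinite matrices $\bX(Q)\in\cA$ with $\phi(\bX(Q))=\bw_Q$. The group $\cQ_m\rtimes\GL(m;2)$ acts on $\cQ_m$ by translation and substitution. The relaxation is \emph{symmetric} if $\bX(gQ)=\varrho(g)\bX(Q)\varrho(g)\T$ for some orthogonal representation $\varrho$ of this group. The following argument is adapted from~\cite{LRST14,FSP15}.

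\begin{cor}\label{C-sym}
Fix $0<\eta<1/4$ and let $\by\sim\cN(\mathbf0,\bI_N)$. W.h.p.\ $\max_Q\by\T\bw_Q\le m$, but every symmetric relaxation of size $k\le2^{\eta^2m^2/300}$ contains a positive semidefinite $\bX\in\cA$ with $\by\T\phi(\bX)\ge(1-o(1))N^{1/4-\eta}$.
\end{cor}
\begin{proof}
The first claim is a union bound. Take $D$ and $\pE$ from the proof of Theorem~\ref{T-main}, and note that $2D+1\le m$. The entries of $\bX(Q)^{1/2}$ span an invariant subspace of $L^2(\cQ_m)$ of dimension at most $k^2$. By translation invariance it is spanned by characters $\chi_\bS$. By~\eqref{e-chi}, these $\bS$ form a union of congruence classes.

Suppose $\rk\bS>D$. A symmetric binary matrix is congruent to a direct sum of a zero block and invertible blocks of size $1$ or $2$. So $\bS$ is congruent to $\bS_1\oplus\bS_2$, with $\bS_1$ invertible of size $j\in\{D,D+1\}$. Congruence by $\big[\begin{smallmatrix}\bI&\mathbf0\\\bZ&\bI\end{smallmatrix}\big]$ produces the lower left corner $\bZ\bS_1$. Thus the class has at least $2^{j(m-j)}\ge2^{Dm/2}>k^2$ elements.

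It follows that all entries of $\bX(Q)^{1/2}$ lie in $\cF_D$. Hence $\bX=\pE\bX(Q)$ is positive semidefinite. It lies in $\cA$, and $\phi(\bX)=\pE\bw$. Now use~\eqref{e-mean}.
\end{proof}

\section{Multi-BSSC Reconstruction}\label{Sec-Multi}
We turn to the block fading model of~\cite{PTC21},
\begin{equation}\label{e-multi}
\bs=\sum_{\ell=1}^Lh_\ell\bw_\ell^0+\bn,\qquad h_\ell\sim\CN(0,1),\quad\bn\sim\CN(\mathbf0,\sigma^2\bI_N).
\end{equation}
The codewords $\bw_\ell^0\in\bssc$ are arbitrary, and the gains and the noise are independent. We let $L\to\infty$ and keep the total SNR $L/(N\sigma^2)$ equal to a positive constant. W.h.p.\ $\|\bh\|^2=(1+o(1))L$, so the receiver may restrict its search to gains $\bg\in\C^L$ with $\|\bg\|^2\le2L$. The residual of the relaxed joint decoder is
\begin{equation}
\Res_D=\min_{\|\bg\|^2\le2L}\ \min_{\pE}\ \pE\Big\|\bs-\sum_{\ell=1}^Lg_\ell\bw_\ell\Big\|^2,
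\end{equation}
where $\pE$ ranges over level $D$ pseudo-distributions on $\bssc^L$. Let $\Res_{\rm ML}$ be the same minimum over actual codewords. The transmitted signal has residual $\|\bn\|^2$.

\begin{theo}\label{T-multi}
Fix $0<\eta<1/2$ and let $4\le D\le\eta^2m/1024$. In the model~\eqref{e-multi}, with fixed total SNR and $L\to\infty$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $L=o(N/m^2)$, then $\Res_{\rm ML}=(1-o(1))\|\bn\|^2$.
\item[(ii)] If $L=o(\sqrt{N/m})$, then $\Res_D=(1-o(1))\|\bn\|^2$.
\item[(iii)] If $L\ge N^{1/2+\eta}$, then $\Res_D=o(\|\bn\|^2)$.
\end{enumerate}
\end{theo}
\begin{proof}
W.h.p.\ $\|\bn\|^2=(1+o(1))N\sigma^2=\Theta(L)$, and both residuals are at most $\|\bn\|^2$. Suppose that $|\pE\bn^\dagger\bw_\ell|\le\sigma b$ for every admissible $\pE$ and every $\ell$. Expand the square and drop the nonnegative term $\pE\|\sum_\ell(h_\ell\bw_\ell^0-g_\ell\bw_\ell)\|^2$. This gives
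\[
\pE\Big\|\bs-\sum_\ell g_\ell\bw_\ell\Big\|^2\ge\|\bn\|^2-2\sigma b\big(\|\bh\|_1+\|\bg\|_1\big)\ge\|\bn\|^2\Big(1-O\big(b\sqrt{L/N}\big)\Big).
\]
For actual codewords we may take $b=m$, by~\eqref{e-noise}. For level $D$ we may take $b=2(Nm)^{1/4}$, by Corollary~\ref{C-fid}. This proves (i) and (ii).

For (iii) we average independent pseudo-chirps, as in Maurey's sampling argument~\cite{Pis81}. Write $\bn=\sigma(\by_1+i\by_2)/\sqrt2$, and put
\[
\alpha=N^{-3/4-\eta/4},\qquad K=\lceil N^{1/2+3\eta/4}\rceil=o(L),\qquad g=\frac\sigma{\sqrt2K\alpha}.
\]
Theorem~\ref{T-main} gives pseudo-distributions $\pE_1,\pE_2$ with means $\alpha(\by_j+\be_j)$, where $\|\be_j\|=o(\sqrt N)$. Give the first $K$ users the law $\pE_1$ and the gain $g$. Give the next $K$ users the law $\pE_2$ and the gain $ig$. Give every other user its true codeword and gain, and let $\pE$ be the product of these laws. The first $2K$ gains have total energy
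\[
2Kg^2\le\sigma^2N^{1-\eta/4}=o(L),
\]
so the gain constraint holds. Since $\pE$ is a product, the variances add, and
\[
\pE\Big\|\bs-\sum_\ell g_\ell\bw_\ell\Big\|^2\le\Big\|\sum_{\ell\le2K}h_\ell\bw_\ell^0-\frac\sigma{\sqrt2}(\be_1+i\be_2)\Big\|^2+2Kg^2.
\]
The sum over $\ell\le2K$ has expected squared norm $2K=o(L)$. So the right-hand side is $o(L)$ w.h.p.
\end{proof}

Thus for $N^{1/2+\eta}\le L=o(N/m^2)$, the ratio of the true residual to the relaxed one is unbounded.

\section{Conclusions and Future Research}\label{Sec-Conc}
Shift and multiply already attains the best energy exponent available to polynomial size SoS decoding of chirps. Improving the exponent $1/2$ by any constant requires level $\Omega(\log N)$, at which the program has size a fixed power of the size of the codebook. In the fading model at fixed SNR, the value of the joint relaxation breaks down at the corresponding number of users. This supports the practice of keeping the load per slot below the square root of the slot length~\cite{CT18}. Our constants are not optimized, and the bounds say nothing about the small values of $m$ used in simulations.

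Several questions remain. Corollary~\ref{C-sym} assumes symmetry, and we do not know how to remove this assumption. Theorem~\ref{T-multi} uses the additive noise. It would be interesting to construct pseudo-chirps from multi-user interference alone. For Reed-Muller codes of order $r\ge3$, we expect SoS decoding to fail already at a larger bias than the one in Corollary~\ref{C-RM}. Finally, the positivity proof in Section~\ref{Sec-Main} uses only a commuting block tridiagonal family together with Lemmas~\ref{L-raise} and~\ref{L-R} and Proposition~\ref{P-schur}. It may therefore apply to other estimation problems in Gaussian noise.

\end{document}
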